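# Round Complexity of Energy-Based Adaptive Column Selection and CUR Decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Adaptive energy sampling selects columns in rounds, with probabilities proportional to the squared column norms of the current residual. One sufficiently large round gives relative error when the top $k$ singular values are well conditioned. We ask how much of that round can be replaced by adaptive rounds. For any spectrum, once $k-1$ columns have been drawn in the first round, each later round is worth exactly one coupon in a coupon collector problem, whatever its size. When the top $k$ singular values are equal, we find the exact worst-case probability of a bounded error ratio for every schedule of round sizes. We also find the least number of rounds that gives error ratio $1+\epsilon$ from $\beta k\ln k$ draws. It is $(\sqrt8-4\sqrt\beta+o(1))\sqrt k$ for $\beta<1/2$, it is $k^{1-\beta+o(1)}$ for $1/2\le\beta<1$, and it is one for $\beta>1$. The obstruction is that redundant columns hide directions from later rounds. Discarding some columns of the first round reduces the number of rounds to $O(\log k)$, with only $O(k\log\log k)$ draws.

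**INDEX TERMS** CUR decomposition, energy sampling, adaptive sampling, round complexity, coupon collector.

## I. INTRODUCTION

A CUR decomposition approximates a matrix by some of its own columns and rows. Sampling them by squared norm, or energy, needs no singular value decomposition (SVD), but in general it gives only additive error [2]. Further rounds of sampling from the residual reduce this error geometrically [3], and such rounds are a standard part of CUR algorithms [4].

Xu, Zhao, and Zhang [1] obtained relative-error bounds for energy sampling in terms of
$$\tau^2=\Big(\sum_{i\le k}\sigma_i^2\Big)\Big(\sum_{i\le k}\sigma_i^{-2}\Big),$$
and proposed a CUR algorithm that uses energy sampling in both its initial and its adaptive round. Their sample size depends on the top $k$ singular values and not on the remaining ones. Their initial round, however, is already large enough to give relative error by itself.

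This suggests two questions: (1) If only the top $k$ singular values are known, can the adaptive round make up for a shorter initial round? (2) In the best-conditioned case, $\tau=k$, how many rounds are needed for a given number of draws?

We answer the first question by an exact formula and the second by matching asymptotic bounds. The answers differ sharply from the noiseless case. For a matrix of rank $k$ with $\tau=k$, two rounds and $O(k\log\log k)$ draws give exact recovery. If an arbitrarily small perturbation is allowed, relative error from the same number of draws takes about $\sqrt{8k}$ rounds.

Section II fixes notation and Section III reviews earlier bounds. Section IV states the results, and Section V compares block sizes. All proofs are in the Appendix.

## II. NOTATION

For a real matrix $A$, let $A^{(j)}$ be its $j$th column and $A^{(S)}$ its columns indexed by $S$. Let $A^+$ be its pseudoinverse and $A_h$ a best rank-$h$ approximation. Put $\Delta_h(A)=\|A-A_h\|_F^2$. If $Q$ is an orthogonal projector whose kernel has dimension at most $s$, interlacing gives
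$$\sigma_{i+s}(A)\le\sigma_i(QA)\le\sigma_i(A).\tag{1}$$
In particular, projection never increases $\Delta_h$.

For $\sigma_1\ge\dots\ge\sigma_k>0$, let $\mathcal M(\sigma)$ be the set of matrices, of any size, with these top $k$ singular values. We call $\sigma$, and each matrix in $\mathcal M(\sigma)$, *flat* if $\sigma_1=\sigma_k$. This is the case $\tau=k$.

Let $p\ge0$ with $\sum_ip_i\le1$. A draw gives coupon $i$ with probability $p_i$, and no coupon with the remaining probability. We write $D(c,p)$ for the number of distinct coupons in $c$ independent draws. The relation $X\succeq Y$ means that $\mathbb P(X\ge r)\ge\mathbb P(Y\ge r)$ for all $r$.

## III. RELATED WORK

Section III-A recalls error bounds for energy sampling. Section III-B describes a thinning rule used in our analysis.

### A. THE ENERGY SAMPLING ALGORITHM

**Algorithm 1** Adaptive Energy Sampling

1. **Input:** a matrix $A$ and a schedule $\mathbf c=(c_1,\dots,c_t)$ of positive integers. Start with $C$ empty.
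2. For $j=1,\dots,t$: form $B=A-CC^+A$, and stop if $B=0$. Otherwise draw $c_j$ independent indices with probabilities $\|B^{(i)}\|_2^2/\|B\|_F^2$, and append those columns of $A$ to $C$.
3. **Return** $C$.

*Lemma 1 (Additive Error [2], [3]):* Draw $c$ columns of $B\ne0$ by energy sampling. Their span contains the columns of a matrix $\widetilde B$ of rank at most $h$ with
$$\mathbb E\|B-\widetilde B\|_F^2\le\Delta_h(B)+(h/c)\|B\|_F^2 .$$

The next residual $B'$ satisfies $\|B-\widetilde B\|_F^2\ge\max\{\|B'\|_F^2,\Delta_h(B)\}$. Hence
$$\mathbb E\big(\|B'\|_F^2-\Delta_h(B)\big)_+\le(h/c)\|B\|_F^2.\tag{2}$$
Iterating (2) gives relative error after a number of rounds that grows with $\log(\|A\|_F^2/\Delta_k(A))$. The following bound has no such dependence on the tail.

*Lemma 2 (Relative Error [1, Theorem 6]):* With probabilities proportional to $\|A_k^{(j)}\|_2^2$, a sample of $c=O(\tau^2\epsilon^{-2}\log(1/\delta))$ columns satisfies
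$$\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F\tag{3}$$
with probability at least $1-\delta$.

The CUR algorithm of [1] runs Algorithm 1 on $A$ with schedule $(c)$ and on $A^T$ with schedule $(c,c/\epsilon)$. Hamm and Huang [10] studied exact recovery by nonadaptive energy sampling. Our proofs use neither result.

With rounds of size one, Algorithm 1 is randomly pivoted QR, which is equivalent to randomly pivoted Cholesky on $A^TA$. Then $k$ rounds give a finite expected squared error ratio [5], in fact at most $2^k$ [6]. Epperly [7] has since sharpened the analysis of this sequential method.

For larger blocks, Epperly, Tropp, and Webber [8] proved upper bounds that deteriorate when the spectrum decays quickly. They and Dong et al. [9] also gave examples in which a block wastes draws on redundant columns. To our knowledge, no earlier work determines the number of rounds required for prescribed leading singular values.

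### B. THINNING BY REJECTION

The following rule comes from [8], [11]. Go through the draws of a round in order. Let $Q$ project onto the orthogonal complement of the columns of $B$ accepted so far in that round. *Accept* the next index $i$ with probability
$$\|QB^{(i)}\|_2^2/\|B^{(i)}\|_2^2 .$$
We call $QB$ the *working residual*. Conditional on acceptance, the index has the energy distribution of $QB$.

When $B$ has orthonormal rows, the waiting times for acceptance are those of a uniform coupon collector; see, for example, the analysis in [12]. Lemma 11 extends this fact, as an inequality, to every matrix. Except in Theorem 7(b), acceptance is only a label, and all drawn columns are kept.

## IV. MAIN RESULT

Section IV-A gives the worst-case success probability of a schedule. Section IV-B optimizes the schedule, and Section IV-C treats CUR.

### A. COLUMN SELECTION WITH A GIVEN SCHEDULE

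Define
$$\Pi_\sigma(\mathbf c)=\lim_{K\to\infty}\ \inf_{A\in\mathcal M(\sigma)}\mathbb P\big(\|A-CC^+A\|_F\le K\|A-A_k\|_F\big).\tag{4}$$
No relative-error bound on $\mathcal M(\sigma)$, however large its constant, can hold with probability above $\Pi_\sigma(\mathbf c)$.

Put $s_0=0$, $s_j=c_1+\dots+c_j$, and $u_j=\max\{1,k-s_{j-1}\}$. Define a positive probability vector $\pi^j\in\mathbb R^{u_j}$ by
$$\sum_{i\le r}\pi^j_i=\frac{\sum_{i\le r}\sigma_i^2}{\sum_{i\le r}\sigma_i^2+\sum_{r+s_{j-1}<i\le k}\sigma_i^2},\qquad 1\le r\le u_j.\tag{5}$$
Let $D_1,\dots,D_t$ be independent, with $D_j$ distributed as $D(c_j,\pi^j)$. The vector $\pi^1$ is proportional to $(\sigma_1^2,\dots,\sigma_k^2)$. If $\sigma$ is flat, every $\pi^j$ is uniform.

*Theorem 3 (Worst-Case Success Probability):*

(a) For every $A\in\mathcal M(\sigma)$ and $K>0$,
$$\mathbb P\big(\|A-CC^+A\|_F\le K\|A-A_k\|_F\big)\ge\mathbb P(D_1+\dots+D_t\ge k)-2^k/K^2 .$$

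(b) For every $\sigma$, we have $\Pi_\sigma(\mathbf c)\le\mathbb P(D_1+u_2+\dots+u_t\ge k)$. If $c_1\ge k-1$, then
$$\Pi_\sigma(\mathbf c)=\mathbb P(k-D_1\le t-1).\tag{6}$$

(c) If $\sigma$ is flat, then for every schedule
$$\Pi_\sigma(\mathbf c)=\mathbb P(D_1+\dots+D_t\ge k).\tag{7}$$

The sizes $c_2,\dots,c_t$ do not appear in (6). Each adaptive round replaces exactly one coupon missed by the first round. A larger round can improve an error ratio that is already bounded, but it cannot raise the worst-case probability of a bounded ratio.

*Corollary 4 (Two Rounds):* For every $\sigma$ and $c$,
$$\sup_b\Pi_\sigma(c,b)=\mathbb P\big(D(c,\pi^1)\ge\min\{c,k-1\}\big).$$

For flat $\sigma$, the right side is a birthday probability when $c<k$ and a coupon collector probability otherwise. As $k\to\infty$, it tends to one if $c\ll\sqrt k$ or $c-k\ln k\gg k$. It tends to zero if $c\gg\sqrt k$ and $k\ln k-c\gg k$. Thus enlarging the first round can destroy the guarantee.

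*Remark 5:* Adaptivity itself can hurt. For flat $\sigma$ and $k=3$, we have $\Pi_\sigma(2,b)=2/3$ for all $b$, while the single round $(b+2)$ has $\Pi_\sigma\to1$ as $b\to\infty$.

In our hard matrices, the difference of two nearly parallel columns points almost along a direction that has not been sampled. Projection removes most of the energy in that direction. What remains is too small to attract draws, but much larger than the optimal error. The hidden directions have widely separated energies, so each later round finds only one.

### B. COLUMN SELECTION WITH THE BEST SCHEDULE

Fix $\epsilon,\delta\in(0,1)$. Let $t^*(k,L)$ be the least length of a schedule with $s_t\le L$ for which (3) holds with probability at least $1-\delta$ on every flat matrix.

*Theorem 6 (Round Complexity):* Suppose that $k\to\infty$, $L/k\to\infty$, and $L/(k\ln k)\to\beta$. Then
$$t^*(k,L)=\begin{cases}(\sqrt8-4\sqrt\beta+o(1))\sqrt k,&0\le\beta<1/2,\\ k^{1-\beta+o(1)},&1/2\le\beta<1,\\ 1\ \text{ for all large }k,&\beta>1.\end{cases}$$
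The lower bounds remain true if $1+\epsilon$ is replaced by any finite function of $k$.

So saving any fixed fraction of the $k\ln k$ nonadaptive draws costs polynomially many rounds. The next theorem shows that this cost requires both a nonzero tail and the retention of redundant columns.

*Theorem 7 (Exact Rank and Thinning):* Let $A$ be flat, and begin with rounds of sizes $\lceil2k\ln\ln k\rceil$ and $k$.

(a) If $A$ has rank $k$, these two rounds give $A=CC^+A$ with probability $1-o(1)$.

(b) For any rank, discard the rejected columns of the first round. For large $k$, a further $O(\log k)$ rounds with $O(k/(\epsilon\delta))$ draws in total give (3) with probability at least $1-\delta$.

With $L=3k\ln\ln k$, thinning once therefore reduces the number of rounds from $(1+o(1))\sqrt{8k}$ to $O(\log k)$.

### C. ADAPTIVE CUR

Construct $C$ with schedule $\mathbf c$. Independently, construct $R^T$ from $A^T$ with schedule $\mathbf r$, and put $U=C^+AR^+$. Define $\Pi^{\rm CUR}_\sigma(\mathbf c,\mathbf r)$ by (4), with $CUR$ in place of $CC^+A$.

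*Theorem 8 (Adaptive CUR):* If $\sigma$ is flat, or if $c_1,r_1\ge k-1$, then
$$\Pi^{\rm CUR}_\sigma(\mathbf c,\mathbf r)=\Pi_\sigma(\mathbf c)\,\Pi_\sigma(\mathbf r).$$
In particular, for the algorithm of [1] with $c\ge k$ and any positive number of adaptive rows, this probability is
$$\mathbb P\big(D(c,\pi^1)=k\big)\,\mathbb P\big(D(c,\pi^1)\ge k-1\big).$$

## V. ANALYTICAL COMPARISON

Implementations often use the same block size $b$ in every round. For flat $\sigma$, formula (7) is the distribution function of the first time $t$ at which $D_1+\dots+D_t\ge k$. By Lemma 14, this time concentrates around its mean. Summing (9) shows that the mean is
$$\frac kb+\frac{b-1}{2}\ln\frac kb+O(b)\quad(b\le k),\qquad 1+k\Big(1-\frac1k\Big)^b\quad(b\ge k).$$
Table 1 evaluates these formulas. As $b$ grows, the number of rounds falls, rises, and falls again.

**TABLE 1.** Leading-order worst-case cost of a bounded error ratio on flat matrices.

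| Block size | Rounds | Total draws |
|---|---|---|
| $1$ | $k$ | $k$ |
| $2\sqrt{k/\ln k}$ | $\sqrt{k\ln k}$ | $2k$ |
| $k$ | $k/\mathrm e$ | $k^2/\mathrm e$ |
| $\frac12k\ln k$ | $\sqrt k$ | $\frac12k^{3/2}\ln k$ |
| $2k\ln k$ | $1$ | $2k\ln k$ |

## VI. CONCLUSION

We have determined what adaptive energy sampling can guarantee from the leading singular values alone, for all spectra when $c_1\ge k-1$ and for all schedules when the spectrum is flat. For other spectra with $c_1<k-1$, Theorem 3 gives bounds that need not coincide.

The results concern fixed schedules and exact arithmetic. The hard matrices have very small tails, as (2) shows they must. The results therefore describe the limits of tail-independent guarantees, and do not predict typical behavior on noisy data.

## APPENDIX: PROOF

### A. THE GUARANTEE

*Lemma 9 (Coupon Probabilities):* The function $f_{c,r}(p)=\mathbb P(D(c,p)\ge r)$ is continuous, symmetric, and concave in each coordinate. If $p$ is majorized by $q$, then $D(c,p)\succeq D(c,q)$.

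The last statement is known (see [15]). We include its short proof.

*Proof:* Continuity and symmetry are clear. Fix $p_2,p_3,\dots$ and put $a=1-\sum_{i\ge2}p_i$. Condition on the positions and values of the draws that give coupons $2,3,\dots$. The law of this information does not involve $p_1$. If $h$ draws remain, the conditional probability is either constant or $1-(1-p_1/a)^h$. Both are concave in $p_1$.

Next fix $p_1+p_2$, and condition on the outcome with coupons 1 and 2 merged. The conditional probability is either constant or $1-x^h-(1-x)^h$, where $x=p_1/(p_1+p_2)$ and $h\ge1$. It does not decrease as $x$ moves toward $1/2$. Such transfers generate majorization. ∎

The next lemma is a Jensen inequality for compressions. Related inequalities for functions of one variable appear in [16].

*Lemma 10 (A Compression Inequality):* Let $\lambda\in\mathbb R^d$ be nonnegative with sum at most one, and let $x$ be a unit vector. Let $\mu\in\mathbb R^{d-1}$ list the eigenvalues of the compression of $\operatorname{diag}(\lambda)$ to $x^\perp$. Then
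$$f_{c,r}(\mu)\ge\sum_ix_i^2f_{c,r}(\lambda_{-i}),$$
where $\lambda_{-i}$ is $\lambda$ with its $i$th entry deleted.

*Proof:* By continuity, assume that the $\lambda_i$ are distinct. Put $a_i=x_i^2$. By Cramer's rule, the compression has characteristic polynomial
$$P_a(z)=\sum_ia_i\prod_{l\ne i}(z-\lambda_l).$$
We use induction on the size of the support of $a$. For size one, equality holds.

Otherwise, label the two largest eigenvalues in the support $\lambda_1>\lambda_2$. The function $\sum_{a_i>0}a_i/(z-\lambda_i)$ has a zero $\mu_1\in(\lambda_2,\lambda_1)$. For $\xi\in[\lambda_2,\lambda_1]$, set
$$a_i(\xi)=a_i\frac{\lambda_i-\xi}{\lambda_i-\mu_1}\ge0$$
on the support, and $a_i(\xi)=0$ elsewhere. Comparing values at the $d$ points $\lambda_i$ gives the polynomial identity
$$P_{a(\xi)}(z)=P_a(z)\frac{z-\xi}{z-\mu_1}.$$
The leading coefficients show that $\sum_ia_i(\xi)=1$. Hence $a(\xi)$ defines a compression with eigenvalues $\xi,\mu_2,\dots,\mu_{d-1}$. By Lemma 9,
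$$f_{c,r}(\xi,\mu_2,\dots,\mu_{d-1})-\sum_ia_i(\xi)f_{c,r}(\lambda_{-i})$$
is concave in $\xi$. At both endpoints the support shrinks, so the expression is nonnegative there by induction. It is therefore nonnegative at $\xi=\mu_1$. ∎

*Lemma 11 (Accepted Draws):* Let $N$ be the number of acceptances in a round of size $c$ on $B\ne0$. Then $N\succeq D(c,p)$, where $p_i=\sigma_i^2(B)/\|B\|_F^2$.

*Proof:* At any point of the round, let $G$ be the compression of $BB^T/\|B\|_F^2$ to the range of $Q$, and let $\lambda$ list its eigenvalues. We claim that $n$ further draws give at least $r$ acceptances with probability at least $f_{n,r}(\lambda)$. This is clear if $n=0$ or $r\le0$.

Index $j$ is drawn and accepted with probability $q_j=\|QB^{(j)}\|_2^2/\|B\|_F^2$. For $q_j>0$, let $x_j$ be the unit vector along $QB^{(j)}$, so that $\sum_jq_jx_jx_j^T=G$. Acceptance replaces $G$ by its compression to $x_j^\perp$, with eigenvalues $\mu^j$. By induction on $n$, the probability in question is at least
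$$\Big(1-\sum_i\lambda_i\Big)f_{n-1,r}(\lambda)+\sum_jq_jf_{n-1,r-1}(\mu^j).$$
By Lemma 10 in an eigenbasis of $G$, the last sum is at least $\sum_i\lambda_if_{n-1,r-1}(\lambda_{-i})$. With this substitution the expression equals $f_{n,r}(\lambda)$, as one sees by conditioning on the first coupon. ∎

The next lemma refines the error-doubling bound of [6].

*Lemma 12 (One Draw):* Let $x$ be a normalized column of $B\ne0$, drawn by energy sampling, and let $B'=(I-xx^T)B$. For $h\ge1$,
$$\mathbb E\,\Delta_{h-1}(B')\le\Big(1+\frac{\|B\|_2^2}{\|B\|_F^2}\Big)\Delta_h(B)\le2\Delta_h(B).$$

*Proof:* All terms vanish if $h\ge\operatorname{rank}B$. Otherwise, let $V$ be spanned by $h$ leading eigenvectors of $G=BB^T$. Write $x=v\cos\phi+v'\sin\phi$, with unit vectors $v\in V$ and $v'\perp V$. The space $V\cap v^\perp$ has dimension $h-1$ and is orthogonal to $x$. Projecting $B'$ onto it gives
$$\Delta_{h-1}(B')\le\Delta_h(B)+v^TGv-x^TGx\le\Delta_h(B)+\|B\|_2^2\sin^2\phi,$$
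where we used $v^TGv'=0$. Finally, $\mathbb E\sin^2\phi=\Delta_h(B)/\|B\|_F^2$. ∎

*Proof of Theorem 3(a):* Let $N_j$ count the acceptances in round $j$. If the residual $B$ at the start of that round is zero, set $N_j=c_j$.

Otherwise, by (1), the top $r$ squared singular values of $B$ sum to at most $\sum_{i\le r}\sigma_i^2$. The others sum to at least $\sum_{r+s_{j-1}<i\le k}\sigma_i^2$. Thus the normalized squared singular values of $B$ are majorized by $\pi^j$, padded with zeros. Lemmas 9 and 11 give $N_j\succeq D_j$ conditional on the past. Hence $\sum_jN_j\succeq\sum_jD_j$.

Let $N$ be the running total of acceptances and $\widehat B$ the working residual. The process
$$2^{-\min\{N,k\}}\Delta_{(k-N)_+}(\widehat B)$$
is a supermartingale. Indeed, a rejection leaves it unchanged, and Lemma 12 covers an acceptance when $N<k$. Any other acceptance, and the end of a round, only applies a further projection. The final residual $B$ therefore satisfies
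$$\mathbb E\big[\|B\|_F^2\,\mathbf 1\{\textstyle\sum_jN_j\ge k\}\big]\le2^k\Delta_k(A).$$
Markov's inequality finishes the proof. ∎

### B. THE HARD MATRIX

Fix an integer $\nu\ge2$ and put $n=k\nu$. Give each index $j\le n$ a *type* $\iota(j)\in\{1,\dots,k\}$, with $\nu$ indices of each type. Choose algebraically independent real numbers $g_{ij}$. For small $\eta>0$, define $Y\in\mathbb R^{k\times n}$ by
$$Y_{ij}=\mathbf 1\{\iota(j)=i\}+\eta^ig_{ij}.$$
With $\Sigma=\operatorname{diag}(\sigma)$, put
$$T=(\Sigma^2-\eta^{2k+2}I)^{1/2}(YY^T)^{-1/2},\qquad A=\begin{pmatrix}TY\\ \eta^{k+1}I_n\end{pmatrix}.\tag{8}$$
The singular values of $A$ are $\sigma_1,\dots,\sigma_k$, followed by $n-k$ copies of $\eta^{k+1}$. Thus $A\in\mathcal M(\sigma)$. As $\eta\to0$, we have $T\to\Sigma/\sqrt\nu$.

*Lemma 13 (Hidden Directions):* Let $S$ be a set of indices that misses at least one type. Let $d_j$ be the distance from $A^{(j)}$ to the span of $A^{(S)}$. As $\eta\to0$, the following hold.

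(a) If $|S|<k$, let $F$ consist of the $k-|S|$ largest missing types. Then $d_j^2\to\sigma_{\iota(j)}^2/\nu$ for $\iota(j)\in F$, and $d_j\to0$ otherwise.

(b) If $|S|\ge k$ and $j\notin S$, then $d_j=\Theta(\eta^{k+1-\iota(j)})$ when $\iota(j)$ is missing, and $d_j=\Theta(\eta^{k+1})$ otherwise.

*Proof:* Write $A=\operatorname{diag}(T,I)H$, where $H$ stacks $Y$ on $\eta^{k+1}I_n$. Assign an *order* to each row of $H^{(S)}$. Row $i\le k$ has order $0$ if type $i$ occurs in $S$, and order $i$ otherwise. The remaining rows have order $k+1$.

Divide each row by $\eta$ raised to its order, and let $\eta\to0$. The three kinds of rows converge to type indicators, to the vectors $(g_{ij})_{j\in S}$, and to the rows of $I_n^{(S)}$. By algebraic independence, the indicators together with any of the $g$-rows are linearly independent, provided there are at most $|S|$ rows in all. Rows of $I_n^{(S)}$ complete them to a basis.

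Let $v(S)$ be the sum of the $|S|$ smallest orders. It follows that every maximal minor of $H^{(S)}$ is $O(\eta^{v(S)})$, and that at least one is $\Theta(\eta^{v(S)})$ in absolute value.

In case (a), only the row set $E=\{1,\dots,k\}\setminus F$ has total order $v(S)$. Its minor dominates all others. By Cramer's rule, the span of $H^{(S)}$ converges to $\operatorname{span}\{e_i:i\in E\}$. So does the span of $A^{(S)}$, because $T$ has an invertible diagonal limit. Since $A^{(j)}\to\sigma_{\iota(j)}e_{\iota(j)}/\sqrt\nu$, part (a) follows.

In case (b),
$$v(S)=(|S|-k)(k+1)+\sum_{i\text{ missing}}i .$$
By the Cauchy–Binet formula, the columns of $H^{(S)}$ span a parallelepiped of volume $\Theta(\eta^{v(S)})$. A distance is a ratio of such volumes, and $\operatorname{diag}(T,I)$ changes distances only by bounded factors. Hence $d_j=\Theta(\eta^{v(S\cup\{j\})-v(S)})$, which is (b). ∎

*Proof of Theorem 3(b), (c):* Fix $K$ and $\nu$, and run Algorithm 1 on (8). If the output misses a type, Lemma 13 gives error $\Omega(\eta^k)$, while $\|A-A_k\|_F=O(\eta^{k+1})$. There are finitely many index sets. So for small $\eta$, an error ratio of at most $K$ requires every type to be drawn.

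Let $\eta\to0$ along a sequence on which all sampling probabilities converge, and consider the limiting process. Call round $j$ *early* if $s_{j-1}<k$. By Lemma 13(a), each index has probability at most $1/\nu$ in an early round. An index selected in a previous round has probability zero. Thus an index is repeated in the early rounds with probability at most $s_t^2/\nu$.

As long as no such repetition has occurred, the rounds behave as follows.

- An early round starts with $|S|=s_{j-1}$. It draws $c_j$ independent types from a set of $u_j$ missing types, with probabilities proportional to $\sigma_i^2$.
- Any other round starts with $|S|\ge k$. If a type is missing, Lemma 13(b) shows that all draws have the largest missing type.

The first round therefore finds $D_1$ types, and round $j$ finds at most $u_j$ new types. In the flat case, until a repetition occurs or all types are found, the number found in round $j$ has the law of $D_j$ conditional on the past.

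The limiting probability of finding all types is thus at most
$$\mathbb P(D_1+u_2+\dots+u_t\ge k)+s_t^2/\nu .$$
In the flat case it is at most $\mathbb P(\sum_jD_j\ge k)+s_t^2/\nu$. Letting $\nu\to\infty$ proves the upper bounds on $\Pi_\sigma$.

Part (a) gives $\Pi_\sigma\ge\mathbb P(\sum_jD_j\ge k)$, which proves (7). If $c_1\ge k-1$, then $D_j=u_j=1$ for $j\ge2$, which proves (6). ∎

*Proof of Corollary 4:* Theorem 3(b) gives the upper bound. As $b\to\infty$, we have $\mathbb P(D_2=u_2)\to1$, so Theorem 3(a) gives the lower bound. ∎

*Proof of Theorem 8:* Put $e_C=\|A-CC^+A\|_F$ and $e_R=\|A-AR^+R\|_F$. Then
$$\max\{e_C,e_R\}\le\|A-CUR\|_F\le e_C+e_R .$$
By independence, the product is a lower bound for $\Pi^{\rm CUR}_\sigma$.

For the upper bound, take $A$ from (8) and use the symmetric matrix $(A^TA)^{1/2}\in\mathcal M(\sigma)$. Its columns and its rows both have Gram matrix $A^TA$. The sampling law and the error of Algorithm 1 depend only on that Gram matrix. Hence the preceding upper bounds apply to both independent runs on this one matrix. ∎

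### C. THE BEST SCHEDULE

From now on, scale so that $\sigma_1=\dots=\sigma_k=1$, and write $\Delta=\Delta_k(A)$. For a schedule with $s_t\ge k$, let $J$ be the first index with $s_J\ge k$. Define
$$W=k-\sum_{j\le J}D_j=\sum_{j<J}(c_j-D_j)+(u_J-D_J),\qquad w=\mathbb EW .$$
Since $D_j=1$ for $j>J$, formula (7) reads $\Pi_\sigma(\mathbf c)=\mathbb P(J+W\le t)$.

*Lemma 14 (Moments):* We have $\operatorname{Var}W\le2w$ and
$$w=\sum_{j<J}\varphi(c_j,u_j)+u_J(1-1/u_J)^{c_J},$$
where $\varphi(c,u)=c-u+u(1-1/u)^c$ satisfies
$$\frac{c(c-1)}{2u}\Big(1-\frac c{3u}\Big)\le\varphi(c,u)\le\frac{c(c-1)}{2u}.\tag{9}$$

*Proof:* The mean follows by counting missing coupons. The Bonferroni inequalities give (9).

Let $Z=c_j-D_j$ be the number of repeated coupons in round $j$. Deleting one draw lowers this number by at most one, and lowers it for at most $2Z$ of the draws. The Efron–Stein inequality [14] bounds $\operatorname{Var}Z$ by the expected sum of the squares of these changes. So $\operatorname{Var}Z\le2\mathbb EZ$.

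The variable $u_J-D_J$ is a sum of negatively correlated indicators, so its variance is at most its mean. The summands of $W$ are independent. ∎

*Lemma 15 (Tails After Round $J$):* Let $B$ be the residual after round $J$, and let $h\ge0$ be an integer. There is an event $\mathcal E$, determined by the draws and labels so far, such that $\mathbb P(\mathcal E)\ge\mathbb P(W\le h)$ and
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Delta_{h+v}(B)\big]\le\frac{k+1}{v+1}\,\Delta,\qquad v=0,\dots,k.\tag{10}$$

*Proof:* Put $\widehat W=\sum_{j<J}(c_j-N_j)+(u_J-N_J)_+$ and $\mathcal E=\{\widehat W\le h\}$. Since $N_j\succeq D_j$ conditional on the past, we have $W\succeq\widehat W$.

After $d$ acceptances in round $j$, define the *level* $\ell=u_j-d$. It starts at $k$, drops by one at each acceptance, and does not increase between rounds. Stop when $\ell\le v$, or at the end of round $J$ if that comes first.

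Before stopping, at most $k-\ell$ directions have been projected out. By (1), $\|\widehat B\|_2\le1$ and $\|\widehat B\|_F^2\ge\ell$. The factor in Lemma 12 is then at most $(\ell+1)/\ell$. Consequently
$$(\max\{\ell,v\}+1)\,\Delta_{k-N}(\widehat B)$$
is a supermartingale up to the stopping time, with initial value $(k+1)\Delta$.

During round $j$ we have $k-N=\ell+\sum_{i<j}(c_i-N_i)$. So $k-N\le v+\widehat W$ at the stopping time. Since $B$ is a further projection of $\widehat B$, inequality (10) follows. ∎

*Lemma 16 (Finishing Rounds):* Suppose that (10) holds, and let $\omega\ge2$ be an integer. There is a continuation with $h(1+1/\log_2\omega)+O(\log k)$ rounds and $O(\omega h^2+h\log k+k/(\epsilon\delta))$ draws for which
$$\mathbb P(\mathcal E\text{ occurs and (3) fails})\le\delta/2 .$$

*Proof:* Let $\rho$ be the expectation of $\mathbf 1_{\mathcal E}$ times the squared norm of the current residual. Inequality (10) persists under projection. By (2), for any $0\le v\le k$, a round of size $c$ replaces $\rho$ by at most
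$$\frac{k+1}{v+1}\Delta+\frac{h+v}{c}\rho.\tag{11}$$
The continuation has four phases.

1. Use $h$ rounds of size one. Lemma 12 and (10) give $\rho\le2^h(k+1)\Delta$.
2. Use $\lceil h/\log_2\omega\rceil$ rounds of size $\omega h$. By (11) with $v=0$, we get $\rho\le3(k+1)\Delta$.
3. For $i=1,\dots,\lfloor\log_2(k+1)\rfloor$, use one round of size $4(h+2^i)$. By (11) with $v=2^i-1$ and induction, $\rho\le3(k+1)2^{-i}\Delta$. At the end, $\rho\le6\Delta$.
4. Use one round of size $\lceil6k/(\epsilon\delta)\rceil$. By (2), the final residual $B'$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}(\|B'\|_F^2-\Delta)_+]\le\epsilon\delta\Delta$.

Failure of (3) requires $\|B'\|_F^2-\Delta>2\epsilon\Delta$, so Markov's inequality applies. ∎

*Proof of Theorem 6, lower bounds:* A valid schedule has $\Pi_\sigma\ge1-\delta$, whatever finite error ratio it guarantees. In particular $s_t\ge k$. Lemma 14 and Chebyshev's inequality give
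$$t\ge J+w-\sqrt{2w/(1-\delta)}.$$
It suffices to bound $J+w$ from below.

We claim that, as $u\to\infty$ and uniformly in $1\le c<u$,
$$1+\varphi(c,u)\ge(\sqrt8-o(1))\big(\sqrt u-\sqrt{u-c}\big).$$
For $c\le u^{2/3}$, the left side is $(1+o(1))(1+c^2/(2u))$ by (9), and $1+c^2/(2u)\ge\sqrt2\,c/\sqrt u$. The difference of square roots is $(1+o(1))c/(2\sqrt u)$. For $c>u^{2/3}$, we have $\varphi\ge c(c-1)/(3u)\gg c/\sqrt u$, while the difference of square roots is at most $c/\sqrt u$. This proves the claim.

Sum the claim over the rounds $j<J$ with $u_j\ge\sqrt k$. The sum telescopes, and $c_J\le L$, so
$$J+w\ge(\sqrt8-o(1))\Big(\sqrt k-\sqrt{\max\{u_J,\sqrt k\}}\Big)+u_J(1-1/u_J)^L .$$
Fix $\theta\in(0,1)$. If $u_J<\theta k$, the first term is at least $(\sqrt8-o(1))(1-\sqrt\theta)\sqrt k$. Otherwise the second term is at least $k^{1-\beta/\theta-o(1)}$.

For $\beta<1/2$, take $\theta>2\beta$, so that the second bound is much larger than $\sqrt k$, and let $\theta\downarrow2\beta$. For $1/2\le\beta<1$, let $\theta\uparrow1$. ∎

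*Proof of Theorem 6, upper bounds for $\beta<1$:* We choose the first $J$ rounds and put $h=\lceil w+2\sqrt{w/\delta}\rceil$. Then $\mathbb P(W>h)\le\delta/2$ by Lemma 14. Lemmas 15 and 16 complete these rounds to a valid schedule.

Suppose that $\beta\le1/2$. Fix $\theta\in(0,2\beta)$, or take $\theta=0$ if $\beta=0$. While $u_j>\max\{\theta k,\sqrt k\}$, use $c_j=\lceil\sqrt{2u_j}\rceil$. Then use
$$c_J=\big\lceil u_J(\tfrac12\ln k+\ln\ln k)\big\rceil .$$
Each round $j<J$ lowers $\sqrt{u_j}$ by at least $1/\sqrt2$ and has $\varphi(c_j,u_j)\le1+o(1)$. Round $J$ contributes at most $\sqrt k/\ln k$ to $w$. So both $J$ and $h$ are at most $(1-\sqrt\theta+o(1))\sqrt{2k}$.

Let $\omega\to\infty$ slowly enough that $\omega k=o(L)$. The continuation then uses $o(L)$ draws, and the total is below $L$ by the choice of $\theta$. The number of rounds is
$$J+(1+o(1))h+O(\log k)\le(1-\sqrt\theta+o(1))\sqrt{8k}.$$
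Letting $\theta\to2\beta$ gives the claimed bound.

For $1/2<\beta<1$, take $c_1=\lfloor L-k\sqrt{\ln k}\rfloor$ and $\omega=2$. Then $J=1$ and $h=k^{1-\beta+o(1)}$. The continuation uses $O(k)$ draws and $k^{1-\beta+o(1)}$ rounds. ∎

*Proof of Theorem 6 for $\beta>1$:* This case follows from a standard argument. Use one round of size $L$. Choose $\alpha,\gamma\in(0,1)$ with $\beta(1-\alpha+\alpha\ln\alpha)>1+\gamma$. If $\Delta\ge\gamma k$, then (2) bounds the expected excess over $\Delta$ by $(k/L)(k+\Delta)=o(\Delta)$.

Otherwise, let $U_k$ hold the top left singular vectors of $A$. Write the matrix of normalized draws as $X=U_kY+Z$, with $U_k^TZ=0$. Then $\mathbb E\,YY^T=\mu I$, where $\mu=L/(k+\Delta)$. The matrix $YY^T$ is a sum of independent positive semidefinite matrices of norm at most one. The matrix Chernoff bound [13, Theorem 1.1] gives
$$\mathbb P\big(\lambda_{\min}(YY^T)\le\alpha\mu\big)\le k\,\mathrm e^{-\mu(1-\alpha+\alpha\ln\alpha)}=o(1).$$
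Outside this event, orthogonality of row spaces gives
$$\|A-XY^+U_k^TA\|_F^2=\Delta+\|ZY^+\|_F^2\le\Delta+\|ZY^T\|_F^2/(\alpha\mu)^2 .$$
The matrix $ZY^T$ is a sum of $L$ independent mean-zero terms, each with expected squared norm at most $\Delta/(k+\Delta)$. So the last term has expectation at most $\Delta/(\alpha^2\mu)=o(\Delta)$. Markov's inequality gives (3) in both cases. ∎

*Proof of Theorem 7:* By Lemmas 9 and 11,
$$\mathbb E(k-N_1)_+\le k(1-1/k)^{c_1}\le k/\ln^2k .$$
Hence $k-N_1\le k/(2\ln k)$ with probability $1-o(1)$.

In case (a), $AA^T$ is a projector. The next residual therefore has some rank $u\le k-N_1$, and all its nonzero singular values equal one. In case (b), put $u=(k-N_1)_+$. By (1), the top $u$ singular values of the next residual equal one. In either case, if $1\le u\le k/(2\ln k)$, Lemmas 9 and 11 give
$$\mathbb P(N_2<u)\le u\,\mathrm e^{-k/u}\le1/k .$$
Accepted columns are linearly independent, so (a) follows.

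For (b), the event $\mathcal E=\{N_1+N_2\ge k\}$ has probability $1-o(1)$. Until the second round ends, only accepted columns are projected out of the working residual. The supermartingale of Lemma 15 therefore applies with level $\ell=k-N$, and it gives (10) with $h=0$. Lemma 16 completes the proof. ∎
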